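\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{^{\parallel}}
\newcommand{\pe}{^{\perp}}
\begin{document}

\title{Combined Decode-Forward and Noisy Network Coding Achieves the Capacity Region of a Class of Restricted Phase-Fading Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entire capacity region of the full-duplex Gaussian two-way relay channel with direct links, phase fading and restricted (non-adaptive) encoders on an open set of gains. When one uplink is sufficiently weak, the other is strong, and the weak user's message does not have the better downlink, the region is achieved by combining decode-forward (DF) and noisy network coding (NNC). It is strictly smaller than the cut-set bound. When both uplinks are sufficiently weak and the downlinks are suitably ordered, NNC alone achieves the region. For one weak and one strong uplink with arbitrary downlinks, a layered scheme is optimal up to a gap that vanishes with the weak uplink. If the relay instead transmits in a separate band, a DF layer and an analog layer achieve the exact sum capacity when the relay lies between the users and is sufficiently close to one of them. The converses allow arbitrary codebooks known to the relay.
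\end{abstract}

\section{Introduction}
The two basic strategies for the relay channel are decode-forward (DF) and compress-forward, both due to Cover and El Gamal \cite{CEG}. In \cite{NNC}, Lim, Kim, El Gamal and Chung extend compress-forward to multi-source networks as noisy network coding (NNC). In \cite{KGG}, Kramer, Gastpar and Gupta show that under phase fading, DF meets the cut-set bound when the relay is near the source. Converses for compression are harder, because a relay that knows the codebook might adapt its quantizer to it. Sanderovich et al. \cite{SSSK} obtain such converses for relays that are oblivious of the codebook. For general relays, Wu, Barnes and \"Ozg\"ur \cite{WBO} and El Gamal, Gohari and Nair \cite{EGN} improve on the cut-set bound, but their Gaussian bounds remain above the compress-forward rate.

In the two-way relay channel (TWRC), one relay serves two opposite flows. Rankov and Wittneben \cite{RW} and Xie \cite{Xie} give DF schemes for it, and Lim et al. \cite{LNNC} give a layered form of NNC. In \cite{ZV}, Zhong and Vu combine these three schemes and show that the combination improves on each of them. This raises the question of whether such a combination is ever optimal. Constant-gap results are known for Gaussian TWRCs \cite{NCL,AST}, but the exact capacity results that we know of are cases in which the cut-set bound is met.

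In this paper, we answer the question for encoders that do not adapt to their received signals. We first prove an inequality for the one-way channel, with either phase fading or an out-of-band relay. It gives the least amount of noise that the relay must forward to support a given rate, provided that its input is weak or its description is fine. We then use it to find the capacity region of the phase-fading TWRC when one uplink is weak, the other is weak or strong, and the downlinks are ordered (Theorem~\ref{thm:region}). Finally, for a strong second uplink and the opposite downlink order, we show that layering is nearly optimal under phase fading (Theorem~\ref{thm:layer}), and exactly optimal on an arc of the boundary for an out-of-band relay (Theorem~\ref{thm:oob}). The in-band channel with fixed phases, which is the Gaussian model of \cite{ZV}, permits coherent gains and is not covered.

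\section{Channel Models}
\subsection{Phase-fading two-way relay channel}
We write a block of complex symbols as a vector in $\mathbb{R}^n$. Rates are in nats per real dimension, and $C(x)=\frac12\log(1+x)$. After each receiver removes the phase of one incoming link, the channel is
\begin{align}
Y_2&=b_1X_1+c_1\Phi_1X_r+Z_2\nonumber\\
Y_1&=b_2X_2+c_2\Phi_2X_r+Z_1\nonumber\\
Y_r&=a_1X_1+a_2\Phi_rX_2+Z_r. \label{model}
\end{align}
The noises are independent $\mathcal{N}(0,I)$ vectors, and each input satisfies $\E|X|^2\le n$. The independent matrices $\Phi_1,\Phi_2,\Phi_r$ rotate the complex symbols by i.i.d. uniform phases. Both decoders know all phases, while the relay observes only $\Phi_r$.

The encoders are restricted: $X_k$ is a function of message $m_k$ alone. Each relay symbol is an arbitrary function of the relay's past observations. Achievable rates and the capacity region are defined as in \cite{EK}.

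The positive numbers $a_k,b_k,c_k$ are the uplink, direct and downlink gains seen by message $k$. In the notation of \cite{ZV}, $(a_1,b_1,c_1)=\sqrt P(g_{r1},g_{21},g_{2r})$ and $(a_2,b_2,c_2)=\sqrt P(g_{r2},g_{12},g_{1r})$. For $\alpha\ge0$, define
\begin{align*}
s_k&=a_k^2+b_k^2, & F_k(\alpha)&=C(s_k-a_k^2e^{-2\alpha}),\\
\Gamma_k&=C(b_k^2+c_k^2), & \alpha_k&=C\big(c_k^2/(1+s_k)\big).
\end{align*}
The function $F_k$ is increasing and strictly concave, and $F_k(\alpha_k)=\Gamma_k-\alpha_k$. With Gaussian inputs and quantization noise of variance $q=1/(e^{2\alpha}-1)$, NNC \cite[Theorem 2]{NNC} achieves
\begin{align}
R_k\le\min\{F_k(\alpha),\Gamma_k-\alpha\},\quad k=1,2. \label{nnc}
\end{align}

\subsection{Out-of-band relay}
In this variant there is no fading, and the relay transmits in its own band. Thus $\Phi_r=I$ and
\begin{align*}
Y_2&=(b_1X_1+Z_2,\ c_1X_r+Z_2')\\
Y_1&=(b_2X_2+Z_1,\ c_2X_r+Z_1').
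\end{align*}
Here and below, a primed $Z$ is a new independent $\mathcal N(0,I)$ vector.

\section{One-way Relay Channel}
In this section, we bound the rate of one direction by the amount of noise that the relay forwards. Let $X\in\mathbb R^n$ have finite support with $\E|X|^2\le n$, and let $S=aX+Z_r$. Let $\Omega$ be side information independent of $(X,Z_r)$. The relay signal $U$ has finite power, and each of its symbols is a function of $\Omega$ and the earlier symbols of $S$. The destination observes either
\[
Y=bX+\Phi U+Z\quad\text{or}\quad Y=(bX+Z,\ U+Z').
\]
In the first case $\Phi$ is an independent phase rotation as in \eqref{model}, and in the second we put $\Phi=I$. Define $s$ and $F$ as above, and let
\[
R=\tfrac1nI(X;Y|\Omega,\Phi),\qquad A=\tfrac1nI(U;U+Z|X,\Omega).
\]

\begin{thm}\label{thm:one}
For every $B\ge1$ there is $\varepsilon(B)\in(0,B^{-2}]$, independent of $n$, with the following property. If $0<a\le B$, $1/B\le b\le B$, and $\alpha\ge0$ satisfies $a^2e^{-2\alpha}\le\varepsilon(B)$, then
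\begin{align}
R\le F(\alpha)+F'(\alpha)(A-\alpha). \label{tangent}
\end{align}
In particular, if $a^2\le\varepsilon(B)$, then $R\le F(A)$.
\end{thm}

\begin{proof}
Put $\theta=a^2e^{-2\alpha}/(1+s)$, so that $F'(\alpha)=\theta/(1-\theta)$. With $H$ the binary entropy function, \eqref{tangent} is equivalent to
\begin{align}
(1-\theta)R-\theta A\le C(s)-\tfrac\theta2\log a^2-\tfrac12H(\theta). \label{goal}
\end{align}
We prove this for all $\theta$ below a threshold depending only on $B$. The proof introduces a measure $\Delta$ of the non-Gaussianity of $X$. Steps 2 and 3 show that the relay gains at most $O(\theta^{1/3}\Delta)$ from it, while Step 4 shows that the direct link loses a fixed multiple of $\Delta$. Throughout, $K$ denotes constants that depend only on $B$.

\subsubsection{Preliminaries}
Translating $X$, and the argument of $U$ with it, changes neither $R$ nor $A$. So we assume $\E|X|^2=n$. Write $\langle W,W'\rangle=\E[W^TW']$ and $\|W\|^2=\langle W,W\rangle$. Relative to an observation $V$, let
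\[
W\pa=\E[W|X,V]-\E[W|V],\quad W\pe=W-\E[W|X,V].
\]
Then $\mmse(W|V)=\|W\pa\|^2+\|W\pe\|^2$.

Suppose $V=(V_0,O)$, where $O$ consists of linear combinations of vectors $W_1,\dots,W_k$ in independent unit Gaussian noise, with coefficient matrix $M(t)$. Let $\Pi=M^TM$. The I-MMSE relation \cite{GSV,PV}, applied with and without conditioning on $X$, gives
\begin{align}
2\tfrac{d}{dt}I(X;O|V_0)&=\textstyle\sum_{i,j}\Pi'_{ij}\langle W_i\pa,W_j\pa\rangle\nonumber\\
2\tfrac{d}{dt}I(W_1^k;O|X,V_0)&=\textstyle\sum_{i,j}\Pi'_{ij}\langle W_i\pe,W_j\pe\rangle. \label{immse}
\end{align}

Let $\Theta_r=rX+\mathsf B_r$, where $\mathsf B$ is an independent Brownian motion, and let $m(r)=\mmse(X|\Theta_r)/n$. The process
\[
\psi_r=(1+r)\E[X|\Theta_r]-\Theta_r=\E[X-\mathsf B_r\,|\,\Theta_{[0,r]}]
\]
is a martingale. Hence
\[
\delta(r)\triangleq\|\psi_r\|^2/n=1+r-(1+r)^2m(r)
\]
is nonnegative and nondecreasing. Integrating $m/2$ gives
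\begin{align}
C(r)-\delta(r)/2\le I(X;\Theta_r)/n\le C(r). \label{deficit}
\end{align}
Fix
\[
\sigma=a^2+\tfrac{b^2}8,\quad \nu=\tfrac{b^2}4,\quad \kappa=\tfrac{\sqrt\sigma}{1+\sigma},\quad \Delta=\delta(\sigma+\nu).
\]
In Steps 2 and 3, $T=\sqrt\sigma X+Z$, $\hat X=\E[X|T]$, and $J$ is any variable such that $X-T-J$ is a Markov chain and $I(T;J)<\infty$.

\subsubsection{An entropy bound}
We claim that if $\mmse(\hat X|J)\le nu$ with $0<u\le1$, then
\begin{align}
\tfrac1nh(T|J)\le\tfrac12\log(2\pi eu/\kappa^2)+Ku^{-2/3}\Delta. \label{ent}
\end{align}
Let $v_0=u/\kappa^2$, $W=T-\E[T|J]$ and $v=\|W\|^2/n$. We may assume $h(T|J)\ge\frac n2\log(2\pi ev_0)$, so that $v\ge v_0$. We first show that $v$ is close to $v_0$.

Let $\Theta=\sqrt\sigma T+\nu X+\sqrt\nu Z'$. We identify $\sqrt\sigma T$ with $\Theta_\sigma$ and $\Theta$ with $\Theta_{\sigma+\nu}$, and write $\psi=\psi_{\sigma+\nu}$. Since $\hat X=\kappa T+\psi_\sigma/(1+\sigma)$ and $\E[\psi|T,J]=\psi_\sigma$, expanding $\mmse(\hat X|J)$ gives
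\begin{align}
n(v-v_0)\le K|\langle W,\psi\rangle|. \label{vv}
\end{align}
Define $N=\nu(X-\kappa T)+\sqrt\nu Z'=\Theta-c_0T$, where $c_0=\sqrt\sigma+\nu\kappa$, and let $\xi=\nu+\nu^2/(1+\sigma)$. Then $\|N\|^2=n\xi$. Because $\Theta$ is sufficient for $X$ given $(T,\Theta)$,
\[
\langle\psi,N\rangle=\langle X-\sqrt\sigma Z-\sqrt\nu Z',N\rangle=0.
\]
Also, by \eqref{deficit},
\begin{align}
h(N|T,J)&=h(\sqrt\nu Z')+I(X;\Theta)-I(X;T)\nonumber\\
&\ge\tfrac n2\log(2\pi e\xi)-\tfrac n2\Delta. \label{hN}
\end{align}
Therefore the conditional relative entropy of $(W,N)$ given $J$ from $\mathcal N(0,v_0I)\otimes\mathcal N(0,\xi I)$ is at most $\frac n2(v/v_0-1+\Delta)$.

Under this reference law, $W'=W-(c_0v_0/\xi)N$ is independent of $c_0W+N$ and has variance $v_1\le Kv_0$ per coordinate. Given $J$, observing $c_0W+N$ is the same as observing $\Theta$. A law with mean $z$ has relative entropy at least $|z|^2/(2v_1)$ from $\mathcal N(0,v_1I)$. So the chain rule gives
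\[
\|\E[W'|\Theta,J]\|^2\le Kn(v-v_0+\Delta).
\]
Since $\psi$ is a function of $\Theta$ and is orthogonal to $N$,
\[
|\langle W,\psi\rangle|=|\langle W',\psi\rangle|\le Kn\sqrt{\Delta(v-v_0+\Delta)}.
\]
Together with \eqref{vv}, this yields
\begin{align}
v\le v_0+K\Delta. \label{vbound}
\end{align}

We next change variables from $T$ to a regularized form of $\hat X$. The Jacobian of $T\mapsto\hat X$ is $\sqrt\sigma\Cov(X|T)=\kappa(I+Q)$, where $Q\succeq-I$ and
\[
\E\tr Q=-n\delta(\sigma)/(1+\sigma)\in[-n\Delta,0].
\]
Moreover $\Cov(N|T)=\xi(I+\chi Q)$ with $\chi=\nu/(1+\sigma+\nu)$. By \eqref{hN} and the maximum entropy bound, $\E\log\det(I+\chi Q)\ge-n\Delta$. With $g(z)=z-\log(1+z)$, it follows that $\E\tr g(\chi Q)\le n\Delta$.

For $\mu\in(0,1]$ and $z\ge-1$, we have
\[
g((1-\mu)z)\le g(\chi z)/(\chi\mu)^2.
\]
Indeed, both sides vanish to first order at $0$, and their second derivatives are ordered because $\mu(1-\mu)(1+\chi z)\le1+(1-\mu)z$. The map $T\mapsto T_\mu=(1-\mu)\hat X+\mu\kappa T$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Thus
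\begin{align*}
h(T_\mu|J)&=h(\kappa T|J)+\E\log\det(I+(1-\mu)Q)\\
&\ge h(\kappa T|J)-Kn\Delta/\mu^2.
\end{align*}
By convexity and \eqref{vbound}, $\mmse(T_\mu|J)\le n(u+K\mu\Delta)$, so
\[
h(T_\mu|J)\le\tfrac n2\log(2\pi eu)+Kn\mu\Delta/u.
\]
Taking $\mu=u^{1/3}$ proves \eqref{ent}.

\subsubsection{A bound without the direct link}
Let $\Psi(\theta)=\sup_J[I(X;J)-\theta I(T;J)]/n$. We claim that for $0<\theta\le1/2$,
\begin{align}
\Psi(\theta)\le C(\sigma)-\tfrac\theta2\log\sigma-\tfrac12H(\theta)+K\theta^{1/3}\Delta. \label{ib}
\end{align}
Given $J$, let $J_\tau=(J,\sqrt\tau\hat X+Z')$ and $y(\tau)=\mmse(\hat X|J_\tau)/n$. Relative to $J_\tau$, we have $\|X\pa\|^2=n(m(\sigma)+y)$ and $\langle X\pa,\hat X\pa\rangle=ny$. By \eqref{immse} and the Cauchy--Schwarz inequality,
\[
\frac2n\frac{d}{d\tau}\big[I(X;J_\tau)-\theta I(T;J_\tau)\big]\ge\frac{y^2}{m(\sigma)+y}-\theta y.
\]
Since $m(\sigma)\le1/(1+\sigma)$, the right side is nonnegative whenever $y\ge u\triangleq\theta/[(1-\theta)(1+\sigma)]$. The function $y$ is continuous and tends to $0$, so we can stop at the first $\tau$ with $y\le u$. Hence the supremum may be restricted to those $J$ with $\mmse(\hat X|J)\le nu$.

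For such $J$, \eqref{deficit} and \eqref{ent} give
\[
\tfrac1nI(T;J)\ge i(\theta)\triangleq\tfrac12\log\frac{\sigma(1-\theta)}\theta-K\theta^{-2/3}\Delta.
\]
Thus $\Psi(\theta)\le\Psi(\theta')-(\theta-\theta')i(\theta)$ for $0<\theta'<\theta$. Summing over fine partitions and using $\Psi\le C(\sigma)$, we obtain $\Psi(\theta)\le C(\sigma)-\int_0^\theta i$, which is \eqref{ib}.

\subsubsection{Interpolation}
We now weaken the direct link while revealing more of $S$ and of $\tilde U=\Phi U$. For $t\in[b^2/8,b^2]$, let
\[
p=1+a^2+t,\quad \eta=\frac ap,\quad \tau=\frac{a^2}\theta\Big(\frac1p-\frac1{1+s}\Big).
\]
With phase fading, let $\beta=b/(1+s)$ and $\omega=1+32(1-t/b^2)$. For the out-of-band relay, let $\beta=0$ and $\omega=1$. In both cases $\zeta\triangleq\beta^2p^2/\omega\le t$. Define $V_t=(\Omega,\Phi,G_t,Y_t,S_t)$ by
\begin{align*}
G_t&=\sqrt{t-\zeta}\,X+Z_1'\\
Y_t&=\sqrt\zeta\,X+\sqrt\omega\,\tilde U+Z_2'\\
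S_t&=\sqrt\tau\,S+Z_3',
\end{align*}
and let
\[
n\Lambda(t)=(1-\theta)I(X;V_t)-\theta I(S;V_t|X).
\]
Then $\Lambda(b^2)$ is the left side of \eqref{goal}.

For the vectors $(X,\tilde U,S)$, the matrix $\Pi$ has diagonal $(t,\omega,\tau)$. Its only off-diagonal entry is $\beta p$, between $X$ and $\tilde U$. Since $\tau'=-\eta^2/\theta$ and $\omega'\le0$, \eqref{immse} gives
\begin{align}
2n\Lambda'\le{}&(1-\theta)\Big[\|X\pa+\beta\tilde U\pa\|^2-\frac{\eta^2}\theta\|S\pa\|^2\Big]\nonumber\\
&+\theta|\omega'|\,\|\tilde U\pe\|^2+\eta^2\|S\pe\|^2. \label{deriv}
\end{align}
Put $D=X+\beta\tilde U-\eta S$. The first line of \eqref{deriv} is at most $\|D\pa\|^2$, by the inequality $|x+y|^2\le|x|^2/(1-\theta)+|y|^2/\theta$.

For the second line, $\theta|\omega'|\le\beta^2$ when $\theta$ is small. We also have $\beta\langle S\pe,\tilde U\pe\rangle=0$. To see this under phase fading, note that given $(X,\Phi)$, the observation $Y_t$ is equivalent to $Y^\circ=\sqrt\omega U+\Phi^TZ_2'$. The matrix $\Phi$ is independent of $(X,S,\Omega,G_t,Y^\circ,S_t)$, and hence of $(S\pe,U\pe)$. The claim follows from $\tilde U\pe=\Phi U\pe$ and $\E\Phi=0$. So the second line is at most $\|D\pe\|^2$, and
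\[
2n\Lambda'\le\mmse(D|V_t).
\]

The pair $(G_t,S_t)$ is a Gaussian observation of $X$ with signal-to-noise ratio $r=t-\zeta+a^2\tau/(1+\tau)$. Write $S=(aX+\sqrt\tau S_t)/(1+\tau)+S^\circ$, where $S^\circ\sim\mathcal N(0,I/(1+\tau))$ is independent of $(X,G_t,S_t,Z_2')$. Up to a function of $V_t$,
\[
pD=(1+r)X-aS^\circ-\sqrt\zeta Z_2'.
\]
Estimating $X$ from $(G_t,S_t)$ alone gives
\[
2\Lambda'\le\frac{(1+r)^2m(r)+p-1-r}{p^2}=\frac1p-\frac{\delta(r)}{p^2}.
\]
For $t\in[5b^2/8,3b^2/4]$, we have $\zeta\le b^2/9$. For small $\theta$, we also have $a^2/(1+\tau)\le4\theta(1+s)^2/b^2\le b^2/8$ there. So $r\ge\sigma+\nu$ and $\delta(r)\ge\Delta$ on this interval. Integrating over $t$,
\begin{align}
\Lambda(b^2)\le\Lambda(b^2/8)+C(s)-C(\sigma)-\frac{b^2\Delta}{16(1+s)^2}. \label{path}
\end{align}

\subsubsection{The end of the path}
Let $t=b^2/8$, $V=V_t$ and $Y^-=\sqrt\zeta X+Z_2'$. The vector
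\[
T=\big(aS+\sqrt{t-\zeta}\,G_t+\sqrt\zeta\,Y^-\big)/\sqrt\sigma
\]
equals $\sqrt\sigma X$ plus unit Gaussian noise, and it is sufficient for $X$ given $(S,G_t,Y^-)$. Since $V$ is generated from this triple and independent randomness, $X-T-V$ is a Markov chain.

Up to a function of $V$, we have $\sqrt\sigma T=aS-\beta p\tilde U$. For fixed $(\Omega,\Phi)$, strict causality makes $S\mapsto S-(\beta p/a)\tilde U$ a triangular bijection that preserves Lebesgue measure. Hence $h(T|X,V)=h(S|X,V)+n\log(a/\sqrt\sigma)$, that is,
\[
I(T;V|X)=I(S;V|X)+\tfrac n2\log(\sigma/a^2).
\]
Therefore $\Lambda(b^2/8)\le\Psi(\theta)+\frac\theta2\log(\sigma/a^2)$. Combining this with \eqref{ib} and \eqref{path} proves \eqref{goal} once $K\theta^{1/3}\le b^2/(16(1+s)^2)$. The last assertion of the theorem is the case $\alpha=A$.
\end{proof}

\begin{rem}
The idea of tracking the information that the relay sends about its own noise appears in \cite{WBO,EGN}. The use of the Jacobian of the conditional mean with a maximum entropy bound is due to Atalik, K\"ose and Gastpar \cite{AKG}. Their bound is vacuous for a discrete $X$, which is why Step 2 needs $T_\mu$ and \eqref{vbound}. We have not optimized or evaluated $\varepsilon(B)$.
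\end{rem}

\section{Two-way Relay Channel}
In this section, we apply Theorem~\ref{thm:one} to the TWRC. The noise that the relay forwards for one user also reaches the other, where it takes up part of the downlink. This coupling determines the shape of the capacity region.

We call uplink $k$ \emph{weak} if $a_k^2\le\varepsilon(\max\{b_k,1/b_k\})$. This threshold depends on $b_k$ only. We call uplink 2 \emph{strong} if
\begin{align}
a_2^2\ge(1+a_1^2)(b_2^2+c_2^2). \label{strong}
\end{align}

\subsection{Capacity region with phase fading}
\begin{thm}\label{thm:region}
Consider the phase-fading TWRC \eqref{model} with restricted encoders. Suppose that uplink 1 is weak and $c_1\le c_2$.

(i) If uplink 2 is strong, the capacity region is the set of nonnegative pairs satisfying
\begin{align}
R_1\le F_1(\alpha),\qquad R_2\le\Gamma_2-\alpha \label{region}
\end{align}
for some $\alpha\in[0,\alpha_1]$. It is achieved by combined DF and NNC.

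(ii) If uplink 2 is weak and $\alpha_2\le\alpha_1$, the capacity region is given by \eqref{region} with the additional constraint $R_2\le F_2(\alpha)$. It is achieved by NNC.
\end{thm}

\begin{proof}
Achievability in (ii) follows from \eqref{nnc}. For (i), it suffices to treat $0<\alpha<\alpha_1$. Each user sends $L$ messages over $L+1$ blocks, with $L\to\infty$. Indices outside $[1:L]$ take fixed default values.

\subsubsection{Codebook generation}
In single-letter notation, let $S=a_1X_1+Z_r$ and $\hat S=S+\sqrt qZ'$, where $q=1/(e^{2\alpha}-1)$. Then $I(S;\hat S|X_1)=\alpha$. For each block, independently generate i.i.d. Gaussian codewords $x_1(m_1)$, $x_2(m_2)$, $x_r(m_2,l)$ and $\hat s(l)$. The index $l$ has a rate $\hat R$ slightly above $I(S;\hat S)$.

\subsubsection{Encoding and relay decoding}
In block $j$, user $k$ sends $x_k(m_{k,j})$. The relay decodes $m_{2,j}$, treating $X_1$ as noise. By \eqref{strong}, this succeeds for $R_2<\Gamma_2$. It subtracts the signal of user 2 and finds $l_j$ such that $\hat s(l_j)$ is jointly typical with the remainder. In block $j+1$ it sends $x_r(m_{2,j},l_j)$.

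\subsubsection{Decoding at user 2}
User 2 proceeds forward. Knowing $l_{j-1}$, it removes the relay signal from block $j$ and obtains $Y'=b_1X_1+Z_2$. It finds the unique $l$ such that $\hat s(l)$ is typical with $Y'$ and $x_r(m_{2,j},l)$ is typical with its output and phases in block $j+1$. By the packing lemma \cite{EK}, this succeeds if
\[
\hat R<I(\hat S;Y')+C\big(c_1^2/(1+b_1^2)\big).
\]
Since $I(S;\hat S|Y')=C\big((1+s_1)/((1+b_1^2)q)\big)$, such an $\hat R$ exists for $\alpha<\alpha_1$. User 2 then decodes $m_{1,j}$ if $R_1<I(X_1;Y',\hat S)=F_1(\alpha)$.

\subsubsection{Decoding at user 1}
User 1 proceeds backward. Knowing $m_{2,j+1}$, it removes the signal of user 2 from block $j+1$. It lists the indices $l$ for which $\hat s(l)$ is typical with its own codeword in block $j$. With high probability the list contains $l_j$ and has rate at most slightly above $\alpha$. It then finds the unique $m_2$ such that $x_2(m_2)$ is typical with block $j$ and, for some listed $l$, $x_r(m_2,l)$ is typical with block $j+1$. This succeeds if
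\[
R_2+\alpha<C\big(b_2^2/(1+c_2^2)\big)+C(c_2^2)=\Gamma_2.
\]

\subsubsection{Converse}
For a given code, define the nondecreasing function
\[
A(x)=\tfrac1nI(X_r;\sqrt xX_r+Z'|X_1,X_2,\Phi_r),
\]
and let $A_k=A(c_k^2)\le C(c_k^2)$. Given a sequence of codes with vanishing error probability, pass to a subsequence on which $A_1$ and $A_2$ converge. We use the same symbols for the limits.

Direction 1 is an instance of Section III with $\Omega=(X_2,\Phi_r)$, $S=Y_r-a_2\Phi_rX_2$ and $U=c_1X_r$. Direction 2 is an instance with $\Omega=(X_1,\Phi_r)$, $S=\Phi_r^T(Y_r-a_1X_1)$ and $U=c_2X_r$. In each case, $h(Y|X,\Omega,\Phi)=h(Z)+nA_k$. Since $\E\Phi=0$, we also have $\E|Y|^2\le n(1+b_k^2+c_k^2)$. Fano's inequality therefore gives
\begin{align}
R_k\le\Gamma_k-A_k. \label{mac}
\end{align}
If uplink $k$ is weak, Theorem~\ref{thm:one} gives $R_k\le F_k(A_k)$. Together with \eqref{mac},
\begin{align}
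R_k\le F_k(\min\{A_k,\alpha_k\}). \label{weakbd}
\end{align}
Take $\alpha=\min\{A_2,\alpha_1\}$. Since $A_1\le A_2$, the bounds \eqref{mac} and \eqref{weakbd} imply \eqref{region}. In case (ii), $\min\{A_2,\alpha_2\}\le\alpha$, so $R_2\le F_2(\alpha)$ as well.
\end{proof}

\begin{rem}
In case (i), the cut-set bound is the rectangle $R_1\le\min\{C(s_1),\Gamma_1\}$, $R_2\le\Gamma_2$. The capacity region is strictly smaller: user 2 can reach $\Gamma_2$ only if user 1 is held to its direct-link rate $C(b_1^2)$.
\end{rem}

\begin{rem}
Consider a boundary point in (i) with $0<\alpha<\min\{\alpha_1,\alpha_2\}$. It lies outside the NNC region \eqref{nnc}, because $F_2(\alpha)<\Gamma_2-\alpha$. DF and direct transmission cannot exceed $R_1=C(b_1^2)$, because $a_1\le b_1$. The point is extreme by the strict concavity of $F_1$, so time sharing among these schemes does not reach it either.
\end{rem}

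\begin{rem}
The relay puts the decoded message and the compression index into one codeword without binning, following \cite{Tun,GTN}. If $c_1=c_2$, the condition $\alpha_2\le\alpha_1$ in (ii) always holds after relabeling the users.
\end{rem}

\subsection{Layering for arbitrary downlinks}
If $c_1$ is large, the compression index can be sent in a low-power layer that user 1 treats as noise, as in the superposition structure of \cite{ZV}. For $\rho\in(0,1]$, let $L_\rho(\alpha)=C(\rho(e^{2\alpha}-1))$. This function is nondecreasing and $1$-Lipschitz. The conditional entropy power inequality \cite{EK} gives
\begin{align}
A(\rho x)\ge L_\rho(A(x)). \label{epi}
\end{align}

\begin{thm}\label{thm:layer}
Consider \eqref{model} with restricted encoders, uplink 1 weak, uplink 2 strong, and any $c_1,c_2$. Let $\rho=\min\{1,c_2^2(1+s_1)/c_1^2\}$. For each $\alpha\in[0,\alpha_1]$, the pair $(F_1(\alpha),\Gamma_2-L_\rho(\alpha))$ is achievable. Conversely, every achievable pair satisfies
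\[
R_1\le F_1(\alpha),\qquad R_2\le\Gamma_2-L_\rho(\alpha)+a_1+2a_1^2
\]
for some $\alpha\in[0,\alpha_1]$.
\end{thm}

\begin{proof}
\subsubsection{Achievability}
If $\rho=1$, use the scheme of Theorem~\ref{thm:region}, whose analysis did not need $c_1\le c_2$. Otherwise, let the relay send $\sqrt{1-\lambda}\,v(m_{2,j})+\sqrt\lambda\,w(l_j)$ with independent Gaussian codebooks, where $\alpha=C(c_1^2\lambda/(1+s_1))$. User 2 subtracts the first layer and decodes as before. User 1 treats the second layer as noise and obtains $\Gamma_2-C(c_2^2\lambda)=\Gamma_2-L_\rho(\alpha)$.

\subsubsection{Converse}
If $R_1\le C(b_1^2)$, take $\alpha=0$. Otherwise, use the notation of Section III for direction 1, where $R>C(b^2)$ for large $n$. We follow the transportation argument of Polyanskiy and Wu \cite{PW}.

Let $Y'=bX+Z$ and $v=1+b^2$. The conditional relative entropy of $Y'$ given $S$ from $\mathcal N(0,vI)$ is at most
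\[
nC(b^2)-I(X;Y',S)+I(X;S)\le na^2/2.
\]
Talagrand's inequality \cite{Tal} states that the squared Wasserstein distance to $\mathcal N(0,vI)$ is at most $2v$ times the relative entropy. So there is $Y^*\sim\mathcal N(0,vI)$, independent of $(S,\Omega,\Phi)$, with $\|Y'-Y^*\|^2\le nva^2$.

Let $f$ be the density of $Y^*+\Phi U$ given $(\Omega,\Phi)$. As a Gaussian convolution, it has Fisher information at most $n/v$, and the Hessian of $-\log f$ is at most $I/v$. A Taylor expansion gives
\begin{align*}
h(Y|\Omega,\Phi)&\le-\E\log f(Y)\\
&\le h(Y^*+\Phi U|\Omega,\Phi)+n(a+a^2/2).
\end{align*}
The left side equals $h(Z)+n(R+A_1)$. Since $I(X;S)\le na^2/2$, the entropy on the right is at most
\[
h(Z)+n\big[C(b^2)+A(c_1^2/v)+a^2/2\big].
\]
Hence $A(c_1^2/v)\ge A_1-a-a^2$.

Put $\rho'=\min\{1,c_2^2v/c_1^2\}$. By \eqref{epi} and the monotonicity of $A$, we get $A_2\ge L_{\rho'}(A_1)-a-a^2$. Since $\rho\le(1+a^2)\rho'$, we have $L_{\rho'}\ge L_\rho-a^2/2$. The claim now follows from \eqref{mac} and \eqref{weakbd} with $\alpha=\min\{A_1,\alpha_1\}$.
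\end{proof}

\subsection{Exact optimality of layering for an out-of-band relay}
\begin{thm}\label{thm:oob}
Consider the out-of-band TWRC with restricted encoders. Suppose $c_1\ge c_2$, $a_1\le B$, $1/B\le b_1\le B$ and $C(a_2^2/(1+a_1^2))\ge C(b_2^2)+C(c_2^2)$. For $0\le\lambda\le1/(1+a_1^2)$, the pair
\begin{align*}
R_1(\lambda)&=F_1\big(C(c_1^2\lambda)\big)\\
R_2(\lambda)&=C(b_2^2)+C(c_2^2)-C(c_2^2\lambda)
\end{align*}
is achievable. If also $a_1^2\le\varepsilon(B)(1+c_1^2\lambda)$, then $R_2(\lambda)$ is the largest rate achievable together with $R_1(\lambda)$.
\end{thm}

\begin{proof}
\subsubsection{Achievability}
For each block and each $m_2$, draw a Gaussian codeword $v(m_2)$ and a uniformly distributed orthogonal matrix $O(m_2)$. The relay decodes $m_2$ and forms $S=a_1X_1+Z_r$. In the next block it sends
\[
\sqrt{1-\lambda(1+a_1^2)}\;v(m_2)+\sqrt\lambda\,O(m_2)S.
\]
User 2 knows $m_2$, so it recovers $c_1\sqrt\lambda S$ in unit Gaussian noise. With the direct link, this supports $R_1(\lambda)$.

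User 1 knows $X_1$. On its downlink it sees $c_2$ times the codeword
\[
\sqrt{1-\lambda(1+a_1^2)}\,v(m_2)+\sqrt\lambda\,a_1O(m_2)X_1
\]
in white Gaussian noise of variance $1+c_2^2\lambda$. Given $X_1$, these codewords are independent and isotropic, and their power concentrates at $1-\lambda$. User 1 accepts a message if its normalized correlations with both the direct and downlink outputs are near their typical values. By the spherical cap bound, a wrong message passes these independent tests with exponents arbitrarily close to $C(b_2^2)$ and $C(c_2^2(1-\lambda)/(1+c_2^2\lambda))$. Their sum is $R_2(\lambda)$.

\subsubsection{Converse}
If $R_1\ge R_1(\lambda)$, then \eqref{tangent} with $\alpha=C(c_1^2\lambda)$ gives $A_1\ge C(c_1^2\lambda)$. By \eqref{epi}, $A_2\ge C(c_2^2\lambda)$. The argument for \eqref{mac} gives $R_2\le C(b_2^2)+C(c_2^2)-A_2\le R_2(\lambda)$.
\end{proof}

Now place the nodes on a line as in \cite{ZV}, with path loss exponent $\gamma>0$. Then $b_1^2=b_2^2=P$, $a_1^2=c_2^2=Pd^{-\gamma}$ and $a_2^2=c_1^2=P(1-d)^{-\gamma}$.

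\begin{cor}
For every $P>0$ and all $d<1$ sufficiently close to $1$, the sum capacity of this out-of-band TWRC with restricted encoders is
\[
\max_{0\le\lambda\le1/(1+a_1^2)}R_1(\lambda)+R_2(\lambda).
\]
\end{cor}

\begin{proof}
One value of $B$ serves all $d\ge1/2$. For $d$ near $1$, Theorem~\ref{thm:oob} gives an arc of the boundary for $\lambda$ between $a_1^2/(\varepsilon(B)c_1^2)$ and $1/(1+a_1^2)$. As $d\to1$, the derivative $R_1'$ tends to infinity at the left end and to $0$ at the right end. Meanwhile $-R_2'$ stays between two positive constants. So the sum rate is maximized at an interior point of the arc. Since the capacity region is convex, this local maximum is global.
\end{proof}

\section{Numerical Results}
We evaluate the phase-fading results for $b_1^2=b_2^2=1$, $a_2^2=16$ and $c_2^2=14$, in the limit $a_1\to0$. Write $R_1=C(b_1^2+Ga_1^2)$, so that $G=1-e^{-2\alpha}$ is the fraction of the uplink signal-to-noise ratio delivered to user 2. Table~\ref{tab} lists the largest $R_2$ for each $G$.

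The first three rows have $c_1^2=6$. NNC is optimal there for $G\ge7/16$, and decoding $m_2$ at the relay gives a strict gain below this value. The last row has $c_1^2=280$, where the second layer removes most of the cost to user 2.

\begin{table}[h]
\centering
\caption{Largest $R_2$ in bits per real dimension}\label{tab}
\begin{tabular}{l|ccccc}
$G$ & 0 & 0.1 & 0.3 & 0.5 & 0.7\\\hline
Cut-set bound & 2.000 & 2.000 & 2.000 & 2.000 & 2.000\\
Capacity (Thm.~\ref{thm:region}) & 2.000 & 1.924 & 1.743 & 1.500 & 1.132\\
NNC \eqref{nnc} & 1.585 & 1.585 & 1.585 & 1.500 & 1.132\\\hline
Layered (Thm.~\ref{thm:layer}) & 2.000 & 1.992 & 1.970 & 1.931 & 1.849
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that combined DF and NNC achieves the whole capacity region of the restricted phase-fading TWRC when one uplink is weak, the other is strong and the downlinks are ordered. For the opposite order, layering is nearly optimal, and with an out-of-band relay it is exactly optimal on an arc of the boundary. The full regions for intermediate uplinks, for fixed phases with an in-band relay, and for adaptive encoders are not settled here.

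\begin{thebibliography}{99}
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' arXiv:1002.3188.
\bibitem{KGG} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{SSSK} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{WBO} X. Wu, L. P. Barnes, and A. \"Ozg\"ur, ```The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' arXiv:1701.02043.
\bibitem{EGN} A. El Gamal, A. Gohari, and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
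\bibitem{RW} B. Rankov and A. Wittneben, ``Achievable rate regions for the two-way relay channel,'' in \emph{Proc. IEEE ISIT}, 2006.
\bibitem{Xie} L.-L. Xie, ``Network coding and random binning for multi-user channels,'' in \emph{Proc. Canadian Workshop Inf. Theory}, 2007.
\bibitem{LNNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Layered noisy network coding,'' in \emph{Proc. IEEE Wireless Network Coding Conf.}, 2010.
\bibitem{ZV} P. Zhong and M. Vu, ``Combined decode-forward and layered noisy network coding schemes for relay channels,'' arXiv:1205.4454.
\bibitem{NCL} W. Nam, S.-Y. Chung, and Y. H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' arXiv:0902.2438.
\bibitem{AST} A. S. Avestimehr, A. Sezgin, and D. N. C. Tse, ``Approximate capacity of the two-way relay channel: A deterministic approach,'' arXiv:0808.3145.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
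\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{AKG} A. Atalik, A. K\"ose, and M. Gastpar, ``Differential entropy of the conditional expectation under additive Gaussian noise,'' arXiv:2106.04677.
\bibitem{Tun} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{GTN} D. G\"und\"uz, E. Tuncel, and J. Nayak, ``Rate regions for the separated two-way relay channel,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
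\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\end{thebibliography}
\end{document}
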